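# On the existence and multiplicity of extensions in the presence of dialectical ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verheij (2002) proved that a theory of the logic DEFLOG has an extension exactly when there is a context in which all its sentences are dialectically interpretable and none is ambiguous. This paper replaces the ban on ambiguity by an optimal bound. Only two kinds of ambiguity have to be counted: that of certain branching sentences, called forks, and that of infinite regresses. Suppose that a context has at most $f$ ambiguous forks and at most $r$ pairwise disjoint ambiguous regresses, with $f$ and $r$ finite. Then the context is part of an extension if and only if any $2^{f+\max(r-1,0)}$ sentences can be interpreted together in it. The theory may have any cardinality, and the number cannot be lowered for any $f$ and $r$. For finite argumentation frameworks, the criterion is refined to one about odd cycles. For finite frameworks without self-attacks or mutual attacks, it is determined exactly which single forbidden induced subgraphs make the ban on ambiguity superfluous.

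## 1 INTRODUCTION

A defeasible theory can fail to have an extension of the stable type, and it can have many. A statement that attacks itself gives an example of the first phenomenon, and two statements that attack each other give an example of the second. In the argumentation frameworks of Dung (1995), stable extensions are the kernels of a directed graph, up to reversal of the arcs. The existence problem has therefore been studied both in logic and in graph theory.

Most results give sufficient conditions. Richardson (1953) showed that a finite graph without odd directed cycles has a kernel. Boros and Gurvich (1996) and Langlois and Meunier (2025) give other conditions for finite graphs. For infinite graphs, Dyrkolbotn and Walicki (2026) proved that parity-safe graphs with countably many ends have kernels. Zhang and Liu (2026) study the related question of when preferred and stable extensions agree.

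Verheij (2002, see also 2003) gave a condition that is both necessary and sufficient, for all theories of his logic DEFLOG. It asks for a context in which every sentence can be dialectically justified or defeated, and no sentence can be both. He also showed that the second requirement cannot simply be omitted. That requirement is very strong, however: a context that meets it has already singled out one extension.

This paper determines how much ambiguity can be allowed, and at what price. The main theorem (Theorem 1) concerns a context with at most $f$ ambiguous *forks* and at most $r$ disjoint ambiguous *regresses*, where $f$ and $r$ are finite. It says that such a context is part of an extension as soon as any $2^{f+\max(r-1,0)}$ sentences can be interpreted together in it. There is no restriction on the size of the theory or on the number of other ambiguous sentences. Verheij's criterion is a special case of $f=r=0$. Theorem 3 shows that the bound is optimal for every $f$ and $r$. Theorem 2 treats multiplicity, and Theorems 4 and 5 give further results for finite frameworks.

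Several of the ideas have precedents. Pass-Lanneau, Igarashi and Meunier (2020, Proposition 4 of the preprint) observed that two kernels of a finite oriented claw-free graph differ along alternating cycles. Proposition 2 below carries this kind of argument over to partial interpretations of arbitrary theories. Tan (1991) showed that the obstruction to solving a stable roommates instance does not depend on the choices one makes. Mayr and Subramanian (1992) studied the role of restricted fan-out in the stability of networks. Bounding the number of solutions by their traces on a small set is familiar from Aracena (2008). Here that method is applied to the sets of sentences that can be interpreted together, while the number of extensions remains unbounded.

## 2 HARMFUL AND HARMLESS AMBIGUITY

Suppose that two experts, Ann and Bob, each declare the other incompetent. Either can be believed, since each answers the other's attack. Both opinions are therefore ambiguous.

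Suppose further that the file contains two reports, each of which undermines itself. Such a report cannot be accepted, so an interpretation of the whole file needs an independent reason against it.

If Ann rejects only the first report and Bob only the second, each issue can be settled on its own. The file as a whole has no interpretation, since that would require believing both experts. The trouble arises where Ann's opinion branches: it attacks Bob's opinion, and also a report on which Bob's opinion has no bearing. Such a statement will be called a fork.

If instead both experts reject both reports, their opinions are just as ambiguous, but the choice between them does no harm. Whatever is lost by giving up one opinion is recovered by adopting the other. This file has no forks.

In an infinite theory, ambiguity can also arrive along an endless chain of attacks. It will turn out that, in the absence of ambiguous forks, one such regress is harmless, whereas two disjoint ones need not be.

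## 3 DEFLOG - INTERPRETATION IN AMBIGUOUS CONTEXTS

### 3.1 THEORIES, EXTENSIONS AND DIALECTICAL JUSTIFICATION

Sentences are built from atoms by a unary connective × (dialectical negation) and a binary connective ⇝. A *theory* is any set of sentences. Fix a theory Δ. The first three definitions are those of Verheij (2002).

(i) A set of sentences *supports* φ if φ can be derived from it by finitely many (possibly zero) applications of modus ponens for ⇝. It *attacks* φ if it supports ×φ. It is *conflict-free* if it does not both support and attack any sentence.

(ii) An *argument* is a conflict-free subset of Δ. Two arguments are *compatible* if their union is an argument. An argument is (*dialectically*) *justifying* if it attacks a member of every argument incompatible with it.

(iii) An *extension* is specified by an argument that attacks all other sentences of Δ. This argument is unique, and will be identified with the extension.

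(iv) An argument *decides* the sentences of Δ that it contains or attacks. These form its *range*.

(v) Let $C$ be an argument, called the *context*. A subset of Δ is *jointly interpretable in* $C$ if it lies in the range of a single justifying argument containing $C$. A sentence φ is *interpretable in* $C$ if {φ} is jointly interpretable in $C$. It is *ambiguous in* $C$ if it belongs to one justifying argument containing $C$ and is attacked by another.

(vi) A *conflict* is a minimal subset of Δ that is not conflict-free.

Since derivations are finite, conflicts are finite, and every subset of Δ that is not conflict-free contains one.

*Proposition 1*

> (a) An argument $A$ is justifying if and only if every conflict that meets $A$ contains a sentence attacked by $A$.
>
> (b) Every justifying argument is contained in a maximal one.
>
> (c) If a justifying argument $A$ supports φ ∈ Δ, then $A\cup\{\varphi\}$ is justifying.
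>
> (d) The extensions are the justifying arguments with range Δ. No argument properly contains an extension.

*Proof:* (a) Let $A$ be justifying, and let a conflict $Z$ meet $A$. Then $Z\setminus A$ is an argument incompatible with $A$, so $A$ attacks one of its members. Conversely, assume the condition, and let $A'$ be an argument incompatible with $A$. A conflict inside $A\cup A'$ meets $A$, so it has a member attacked by $A$. That member is not in $A$, and is therefore in $A'$.

(b) The union of a chain of justifying arguments is conflict-free, and it is justifying by (a). Apply Zorn's lemma.

(c) Adding φ to a superset of $A$ does not change what that set supports.

(d) No conflict is contained in an extension, so every conflict has a member attacked by the extension. Now apply (a). The remaining assertions follow from the definitions. QED

Verheij defines interpretability and ambiguity using support instead of membership. By (c), this makes no difference for the sentences of Δ.

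### 3.2 FORKS AND REGRESSES

In the following definitions, all sentences belong to Δ.

(vii) A sentence φ *threatens* ψ if φ belongs to a minimal argument attacking ψ. A sentence is *disputed* if some argument attacks it.

(viii) Two distinct disputed sentences are *rivals* if they are the only disputed members of some conflict.

(ix) A sentence φ is a *fork* if it is threatened by a disputed sentence ψ and threatens two distinct sentences χ and χ′, such that no two of ψ, χ, χ′ are rivals. Here ψ may coincide with χ or χ′.

(x) A *regress* is an infinite sequence of distinct sentences, each threatened by the next. It is *ambiguous in* $C$ if all its terms are. Regresses are *disjoint* if they have no common term.

Proposition 1(a) gives the only property of rivals that will be needed:

> (R) A justifying argument that contains a sentence attacks all rivals of that sentence. In particular, it does not contain two rivals.

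For instance, in the theory {p, q, p ⇝ ×q, q ⇝ ×p} the atoms are ambiguous in the empty context, but there is no fork and no regress. The theory $\{p_i,\ p_{i+1}\rightsquigarrow\times p_i \mid i\ge0\}$ has regresses, but it has no two disjoint ones, and no fork.

### 3.3 THE EXISTENCE AND MULTIPLICITY OF EXTENSIONS

For natural numbers $f$ and $r$, put
$$h(f,r)=2^{\,f+\max(r-1,\,0)}.$$

**Theorem 1**

> Let $C$ be a context for a theory Δ. Suppose that at most $f$ forks are ambiguous in $C$, and that there are no $r+1$ pairwise disjoint regresses that are ambiguous in $C$. Then Δ has an extension containing $C$ if and only if every set of at most $h(f,r)$ sentences of Δ is jointly interpretable in $C$.

The proof is given below. Since $h(0,1)=1$, the theorem has the following consequence.

*Corollary*

> A theory has an extension if and only if there is a context in which all its sentences are interpretable, no fork is ambiguous, and no two ambiguous regresses are disjoint. Every such context is contained in an extension.

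For the 'only if' part, take the extension itself as the context. By Proposition 1(d), nothing at all is ambiguous in it. Thus Verheij's theorem follows as well.

Much smaller contexts are often available. Suppose that Δ has an extension $J$ and has no two disjoint regresses. For each fork, take the fork itself if it is in $J$, and otherwise a finite subset of $J$ that attacks it. The union of these choices is a context as in the corollary. It is finite if there are finitely many forks, and empty if there are none. For infinitely many disjoint pairs of mutually attacking atoms, for example, the empty context suffices, whereas Verheij's criterion requires an infinite one.

The proof of the theorem compares two justifying arguments $A$ and $B$. Say that they are *opposed* on a sentence if one contains it and the other attacks it. Let $O(A,B)$ be the set of such sentences. When $A$ and $B$ both contain $C$, all members of $O(A,B)$ are ambiguous in $C$. Three properties of opposition are needed.

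*Proposition 2*

> Let $A$ and $B$ be maximal justifying arguments, and write $O=O(A,B)$. Suppose that the range of $A$ is not contained in that of $B$.
>
> (a) *Leakage:* Some member of $A\cap O$ threatens a sentence that $B$ does not decide.
>
> (b) *Tracing:* $O$ contains a fork or a regress.
>
> (c) *Double tracing:* If the range of $B$ is not contained in that of $A$ either, then $O$ contains a fork or two disjoint regresses.

*Proof:* (a) Suppose not, and put $B'=B\cup(A\setminus O)$. The justifying argument $B$ attacks no member of the argument $A\setminus O$. Hence the two are compatible, and $B'$ is an argument.

Every χ ∈ Δ attacked by $A$ is in $B$ or is attacked by $B'$. To see this, take a minimal $M\subseteq A$ attacking χ. If $M$ avoids $O$, then $M\subseteq B'$. Otherwise a member of $A\cap O$ threatens χ, and so $B$ decides χ by our supposition.

Now let a conflict $Z$ meet $B'$. If $Z$ meets $B$, it has a member attacked by $B$. If not, it meets $A$ and has a member χ attacked by $A$. Since χ is not in $B$, it is attacked by $B'$. By Proposition 1(a), $B'$ is justifying, so $B'=B$ by maximality.

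It follows that $B$ decides every sentence of Δ attacked by $A$. Moreover, $B$ contains $A\setminus O$ and attacks all of $A\cap O$. This contradicts the hypothesis on the ranges.

(b) The set $O$ is the disjoint union of its two *sides*, $A\cap O$ and $B\cap O$. Call χ ∈ $O$ a *successor* of φ ∈ $O$, and φ a *predecessor* of χ, if they lie on different sides and φ threatens χ.

Every φ ∈ $O$ has a predecessor. By symmetry, assume φ ∈ $A$, and take a minimal $M\subseteq B$ attacking φ. Then $M$ is incompatible with $A$, so $A$ attacks a member of $M$. That member is a predecessor of φ.

Assume from now on that $O$ contains no fork. Then the following holds, as does its counterpart with $A$ and $B$ exchanged:

> (∗) If φ ∈ $A\cap O$ has a successor χ, then $B$ attacks every sentence χ′ ≠ χ that φ threatens.

Indeed, let ψ be a predecessor of φ. It is disputed, since $A$ attacks it. As φ is not a fork, two of ψ, χ, χ′ are rivals. By (R), ψ and χ are not rivals, since both belong to $B$. So χ′ is a rival of a member of $B$, and (R) shows that $B$ attacks it.

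By (∗), every member of $O$ has at most one successor. Also by (∗), the sentence $\varphi_0\in A\cap O$ provided by (a) has no successor. Choose $\varphi_{n+1}$ to be a predecessor of $\varphi_n$, for each $n$. Starting from $\varphi_n$, the process of taking successors stops after exactly $n$ steps. Hence the $\varphi_n$ are distinct, and they form a regress in $O$.

(c) Again assume that $O$ contains no fork. Exchanging $A$ and $B$ in (b) gives a second regress $\psi_0,\psi_1,\dots$, where $\psi_0\in B\cap O$ has no successor. Taking successors leads from every $\varphi_n$ to the endpoint $\varphi_0$, and from every $\psi_n$ to the endpoint $\psi_0\ne\varphi_0$. As successors are unique, the two regresses are disjoint. QED

The next proposition is a standard consequence of Menger's theorem and König's lemma, in the manner of Halin (1965).

*Proposition 3*

> Suppose that there are no $r+1$ pairwise disjoint regresses that are ambiguous in $C$. Then for every finite collection of regresses ambiguous in $C$, some set of at most $r$ sentences meets them all.

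*Proof:* Form a directed graph on the terms of the given regresses, with an arc from each term to the next. All out-degrees are finite. Let $S_n$ be the set of terms with index $n$, and let $G_n$ be the finite subgraph formed by the initial segments up to index $n$.

If, for some $n$, a set of at most $r$ vertices meets all paths from $S_0$ to $S_n$ in $G_n$, that set is as required. Otherwise, Menger's theorem gives $r+1$ disjoint paths from $S_0$ to $S_n$, for every $n$.

For any $d$, only finitely many vertices can be reached from $S_0$ in at most $d$ steps. The terms of a regress are distinct, so $S_n$ avoids these vertices when $n$ is large. Hence, for every $d$, there are $(r+1)$-tuples of disjoint paths of length $d$ that start in $S_0$. There are finitely many such tuples for each $d$, and they form a forest under truncation. König's lemma yields $r+1$ disjoint infinite paths. These are regresses ambiguous in $C$, a contradiction. QED

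*Proof of Theorem 1:* An extension containing $C$ is justifying and has range Δ. This gives the 'only if' part.

For the converse, consider the maximal justifying arguments that contain $C$. There is at least one, by Proposition 1(b), since the empty set is jointly interpretable in $C$. Let $F$ be the set of forks ambiguous in $C$.

First, these arguments have only finitely many different ranges. Take any finite family of them with pairwise different ranges. By Proposition 2(b), each pair is opposed on a member of $F$ or on all terms of a regress. Choose one regress for each pair of the second kind. By Proposition 3, a set $T$ of at most $r$ sentences meets all the chosen regresses. Each pair is then opposed on a member of $F\cup T$, so the arguments have different intersections with $F\cup T$. The family therefore has at most $2^{f+r}$ members.

It follows that each of the ranges is contained in one that is maximal under inclusion. Choose one argument for each of these maximal ranges, say $B_1,\dots,B_m$. By Proposition 2(c), each pair is opposed on a member of $F$ or on all terms of two disjoint regresses. Choose two such regresses for each pair of the second kind, and again let $T$ be a set of at most $r$ sentences meeting all the chosen regresses.

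A pair of the second kind is opposed on at least two members of $T$. Let $T'$ be obtained from $T$ by removing one element, if there is one. The $B_i$ still have different intersections with $F\cup T'$, and so $m\le h(f,r)$.

Suppose that no $B_i$ has range Δ, and choose $\varphi_i\in\Delta$ outside the range of $B_i$. By hypothesis, a justifying argument containing $C$ decides all of $\varphi_1,\dots,\varphi_m$. But its range is contained in that of some $B_i$, a contradiction. Hence some $B_i$ is an extension. QED

The answer to the multiplicity problem is strengthened accordingly.

**Theorem 2**

> (a) The number of extensions of a theory is the largest cardinality of a family of pairwise incompatible contexts that satisfy the conditions of the corollary.
>
> (b) Suppose that all sentences of Δ are interpretable in $C$, and that no fork and no regress is ambiguous in $C$. Then every justifying argument containing $C$ is part of an extension. The number of extensions containing $C$ is the largest cardinality of a family of pairwise incompatible justifying arguments containing $C$. It equals 1 if and only if no sentence of Δ is ambiguous in $C$.

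*Proof:* (a) Each such context lies in an extension, and incompatible contexts lie in different extensions. The extensions themselves are such contexts, and they are pairwise incompatible by Proposition 1(d).

(b) By Proposition 2(b), all maximal justifying arguments containing $C$ have the same range. This range includes every sentence interpretable in $C$, so it is Δ. The count now follows as in (a). Finally, an ambiguous sentence provides two incompatible justifying arguments containing $C$, and two different extensions are opposed on some sentence. QED

Under the hypotheses of (b), Verheij's ban on ambiguity is thus exactly the condition for the extension to be unique.

### 3.4 THEORIES THAT ATTAIN THE BOUND

**Theorem 3**

> For all natural numbers $f$ and $r$, there is a countable theory with at most $f$ forks and at most $r$ pairwise disjoint regresses that has no extension, although every set of fewer than $h(f,r)$ of its sentences is jointly interpretable in the empty context. For $r=0$ the theory is finite.

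In particular, the corollary fails if one ambiguous fork is permitted, and it fails if two disjoint ambiguous regresses are permitted.

The theories are obtained from a directed graph together with a set of *banned* pairs of distinct vertices. The theory consists of:

- the vertices, regarded as atoms;
- the conditional $u\rightsquigarrow\times v$ for each arc $u\to v$;
- the conditional $u\rightsquigarrow(v\rightsquigarrow\times u)$ for each banned pair $(u,v)$.

In such a theory no conditional can be attacked, and an atom is supported only by sets that contain it. The conflicts are exactly the sets consisting of one conditional and the atoms it mentions. An argument attacks $v$ exactly when it contains $u$ and $u\rightsquigarrow\times v$ for some $u\ne v$. Consequently:

- threats between atoms are exactly the arcs that are not loops;
- no conditional is a fork or a term of a regress;
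- two disputed atoms that form a banned pair are rivals.

For a set $I$ of atoms, let $I^+$ be the set of heads of arcs that start in $I$. Proposition 1(a) gives the following.

> (J) Suppose that $I\cap I^+=\emptyset$, and that every conditional mentioning a member of $I$ also mentions a member of $I^+$. Then $I$, together with all conditionals that mention a member of $I^+$, is a justifying argument. It attacks exactly the atoms in $I^+$.

*Proof of Theorem 3:* Put $\ell=2f+r$, and take atoms $x_1,\dots,x_\ell$. For $1\le i\le f$, add atoms $a_i,b_i$ with arcs
$$a_i\to b_i,\qquad b_i\to a_i,\qquad a_i\to x_{2i-1},\qquad a_i\to x_{2i}.$$
For $2f<j\le\ell$, add a chain $\cdots\to p_{j,2}\to p_{j,1}\to x_j$.

Let Σ consist of the subsets of $\{1,\dots,\ell\}$ that have even size and that, for each $i\le f$, contain both or neither of $2i-1$ and $2i$. Then $|\Sigma|=h(f,r)$. For σ ∈ Σ, put $n_\sigma=2\ell-|\sigma|/2$, so that $n_\sigma\ge\ell$. Distinct σ, τ ∈ Σ differ in at least two elements. Hence
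$$n_\tau-n_\sigma=|\sigma\setminus\tau|-\tfrac12|\sigma\,\triangle\,\tau|\le|\sigma\setminus\tau|-1. \tag{1}$$

For each σ ∈ Σ, add a *block* of atoms $V_\sigma=\{v_{\sigma,0},\dots,v_{\sigma,n_\sigma}\}$. Complete the construction as follows.

1. Put a loop at each $v_{\sigma,0}$.
2. Put an arc $x_j\to v_{\sigma,j}$ whenever $1\le j\le\ell$ and $j\notin\sigma$.
3. For each ordered pair σ ≠ τ, consider the set $V_\tau\setminus\{v_{\tau,j}\mid j\in\sigma\setminus\tau\}$. By (1), it has at most $n_\sigma$ members. Give each of them one incoming arc from $V_\sigma\setminus\{v_{\sigma,0}\}$, using a different tail for each.
4. Ban all pairs of atoms from different blocks.

*Forks and regresses.* The atoms threatened by an $x_j$ lie in pairwise different blocks, and so do those threatened by a member of a block. They are therefore pairwise rivals. Each $b_i$ and each $p_{j,n}$ threatens only one sentence. So only the $a_i$ can be forks. The graph is finite apart from the $r$ chains, so every regress contains all but finitely many atoms of one of the chains. There are thus at most $r$ pairwise disjoint regresses.

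*No extension.* An extension $J$ would contain all the conditionals. By the bans, there would be a σ such that $J$ meets no block other than $V_\sigma$. The atom $v_{\sigma,0}$ is not in $J$, because of its loop. Its other incoming arcs all come from other blocks, so $J$ does not attack it either. This is impossible.

*Joint interpretability.* For σ ∈ Σ, let $I_\sigma$ consist of:

- the $x_j$ with $j\in\sigma$;
- for each $i\le f$, the atom $b_i$ if $2i\in\sigma$, and $a_i$ otherwise;
- for each $j>2f$, the $p_{j,n}$ with $n$ even if $j\in\sigma$, and those with $n$ odd otherwise;
- the atoms of $V_\sigma\setminus\{v_{\sigma,0}\}$.

By steps 2 and 3, $I_\sigma^+$ contains every block other than $V_\sigma$ and does not meet $V_\sigma$. Outside the blocks, $I_\sigma^+$ is the complement of $I_\sigma$. So $I_\sigma$, $I_\sigma^+$ and $\{v_{\sigma,0}\}$ partition the atoms.

No arc or ban joins a member of $I_\sigma$ to a member of $I_\sigma\cup\{v_{\sigma,0}\}$. Hence every conditional except the loop at $v_{\sigma,0}$ mentions a member of $I_\sigma^+$. By (J), there is a justifying argument that decides everything except the two sentences $v_{\sigma,0}$ and $v_{\sigma,0}\rightsquigarrow\times v_{\sigma,0}$. These $h(f,r)$ exceptional pairs are disjoint, so any set of fewer than $h(f,r)$ sentences avoids one of them. QED

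## 4 DUNG'S ARGUMENTATION FRAMEWORKS AND ADMISSIBILITY

In this section a *framework* is a finite directed graph, possibly with loops, in which $u\to v$ is read as '$u$ attacks $v$'. Distinct vertices are *adjacent* if one attacks the other.

Following Dung (1995), a set of vertices that attacks none of its own members is *admissible* if it attacks all attackers of its members, and *stable* if it attacks all other vertices. A maximal admissible set is *preferred*. A set *decides* the vertices that it contains or attacks. A vertex is *ambiguous* if one admissible set contains it and another attacks it. Opposition is defined as before.

A framework determines a theory as in section 3.4, with no bans. By Proposition 1(a) and (J), its admissible sets are exactly the sets of atoms of the justifying arguments of that theory.[1]

A vertex $v$ is a *fork* of the framework if there are arcs $u\to v$, $v\to y$ and $v\to y'$, with $y\ne y'$, such that $u,y,y'$ differ from $v$ and no two of them are adjacent. For ambiguous vertices this agrees with definition (ix).

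For frameworks, Theorem 1 can be refined in two ways. Only odd directed cycles (including loops) need to be tested. Moreover, forks count only to the extent that their ambiguity can reach an odd closed walk along separate routes.

Define a *channel* to be a directed path of ambiguous vertices, possibly a single vertex, that starts at a fork and ends at an attacker of some vertex on a closed directed walk of odd length. The number of disjoint channels is at most the number of ambiguous forks.

**Theorem 4**

> Suppose that a finite framework has at most $w$ pairwise vertex-disjoint channels. Then it has a stable set if and only if, for every collection of at most $2^w$ odd directed cycles, some admissible set attacks a vertex of each. For no $w$ can the number $2^w$ be lowered.

*Proof:* A stable set is admissible and attacks a vertex of every cycle. For the converse, suppose that there is no stable set. By Menger's theorem, some set $T$ of at most $w$ vertices meets all channels.

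Let $B$ be preferred. The set $U$ of vertices that $B$ does not decide is nonempty, and there are no arcs between $B$ and $U$. Choose a strong component $\Gamma_B$ of the subgraph on $U$ that receives no arc from the rest of $U$. Every attacker of $\Gamma_B$ from outside $\Gamma_B$ is attacked by $B$. An admissible set of the subgraph on $\Gamma_B$ can therefore be added to $B$, and so must be empty.

It follows that $\Gamma_B$ contains an odd cycle. Otherwise, as in the usual proof of Richardson's theorem, it would be a single loopless vertex or a strongly connected bipartite graph, and that vertex or either colour class would be admissible in it. By strong connectivity, every vertex of $\Gamma_B$ lies on an odd closed walk.

*Claim: if an admissible set $A$ attacks a vertex of $\Gamma_B$, then $A\cap T\ne B\cap T$.*

Some $x_0\in A\setminus\Gamma_B$ attacks a vertex $x_{-1}\in\Gamma_B$, since otherwise $A\cap\Gamma_B$ would be nonempty and admissible in the subgraph on $\Gamma_B$. As $B$ attacks $x_0$, we have $x_0\in O(A,B)$. By admissibility, every vertex of $O(A,B)$ has an attacker on the other side of $O(A,B)$. Choose such attackers $x_1,x_2,\dots$ in succession, until the first repetition $x_j=x_i$ with $0\le i<j$.

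The vertex $x_i$ is attacked by $x_{i+1}$, and attacks the distinct vertices $x_{j-1}$ and $x_{i-1}$. If $i>0$, these three neighbours all belong to $A$ or all belong to $B$. If $i=0$, the first two belong to $B$ and the third to $U$. In either case no two of them are adjacent, so $x_i$ is a fork. Thus $x_i,\dots,x_0$ is a channel inside $O(A,B)$. It meets $T$, which proves the claim.

For each set $S\subseteq T$ that is the intersection of $T$ with a preferred set, choose one such preferred set $B_S$ and an odd cycle in $\Gamma_{B_S}$. This gives at most $2^w$ cycles. If an admissible set attacked them all, so would a preferred set $A$. For $S=A\cap T$, this contradicts the claim.

For optimality, take vertices $a_i,b_i,c_i$ for $1\le i\le w$, with arcs $a_i\to b_i$, $b_i\to a_i$ and $a_i\to c_i$. For each $\sigma\subseteq\{1,\dots,w\}$, add a vertex $q_\sigma$ with a loop, attacked by the $a_i$ with $i\notin\sigma$ and by the $c_i$ with $i\in\sigma$. Join the $q_\sigma$ by a transitive tournament.

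Only the $a_i$ can be ambiguous forks, and the only odd cycles are the $2^w$ loops. The set $\{a_i\mid i\in\sigma\}\cup\{b_i,c_i\mid i\notin\sigma\}$ is admissible and attacks every $q_\tau$ except $q_\sigma$. A stable set would have to be of this form, so there is none. QED

Richardson's theorem is the case without odd cycles. The case $w=0$ also covers every framework without forks. Examples are the frameworks of stable roommates instances with strict preferences, in which a pair attacks another pair if their common member prefers the first.

It remains to ask whether excluding some other pattern would serve as well as excluding forks. Call a framework *oriented* if it has no loops and no mutual attacks, and *$H$-free* if it has no induced subgraph isomorphic to $H$. For $m\ge1$, say that a class of frameworks has *level* $m$ if each member has a stable set whenever every set of at most $m$ of its vertices is decided by a single admissible set.

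Let $H_1$ be the four-vertex graph with arcs $u\to v$, $v\to y$, $v\to y'$. Let $H_2$ consist of one arc and two isolated vertices.

**Theorem 5**

> Let $H$ be a nonempty finite oriented graph. If $H$ is an induced subgraph of $H_1$ or $H_2$, the class of finite oriented $H$-free frameworks has level 1. Otherwise it does not have level $m$ for any $m$.

*Proof:* An oriented $H_1$-free framework has no forks. An admissible set that decides a vertex of a cycle attacks a vertex of that cycle. So Theorem 4 gives level 1.

Next, let $B$ be a preferred set that is not stable, in an oriented $H_2$-free framework. The vertices that $B$ does not decide span an arc, since otherwise they could be added to $B$. They are not adjacent to $B$, so $|B|\le1$. As there are no mutual attacks, $B$ has no attackers. Its union with any admissible set is therefore admissible, so every admissible set is contained in $B$. Hence some vertex is decided by no admissible set. This again gives level 1.

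For the converse, fix $m$. Here are three oriented frameworks without stable sets, in each of which any $m$ vertices are decided by one admissible set.

(1) The framework $D_1$ has blocks numbered $0,\dots,m$. Block $i$ consists of a directed triangle $T_i$ and two vertices $a_i,a_i'$ that are isolated within the block. For $i<j$, add the cycle $a_i\to a_j\to a_i'\to a_j'\to a_i$ and all arcs from $T_i$ to $T_j$. For $i\ne j$, add all arcs from $\{a_i,a_i'\}$ to $T_j$.

The set $\{a_i,a_i'\}$ is admissible and decides everything outside $T_i$. Vertices in different blocks are adjacent, so a stable set would lie in one block. It would then restrict to a stable set of that block's triangle, which is impossible.

(2) The framework $D_2$ arises from $D_1$ by replacing each arc by a directed path of a fixed odd length greater than the number of vertices of $H$. Membership in a stable set alternates along these paths, so a stable set of $D_2$ would restrict to one of $D_1$.

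An admissible set $I$ of $D_1$ lifts to $D_2$: add the even-numbered interior vertices of the paths leaving $I$, and the odd-numbered interior vertices of the paths leaving vertices attacked by $I$. The lift is admissible. It decides every vertex that $I$ decides, and the interiors of all paths leaving such a vertex.

(3) The framework $D_3$ starts from the integers modulo $(m+1)(m+2)$, with arcs from $x$ to $x+1,\dots,x+m$. For $0\le j\le m$, add a directed triangle $T_j$, and all arcs to it from $\{j(m+2)+1,\dots,j(m+2)+m\}$. These intervals are disjoint, and the $j$-th misses exactly the residue $j$ modulo $m+1$.

The residue class of $j$ is admissible and decides everything outside $T_j$. A stable set must meet the circular part, and if it contains $x$ it contains $x+m+1$. It therefore meets the circular part in a single residue class. This leaves a triangle that is not attacked from outside, so no stable set exists.

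If the $H$-free class has level $m$, then $H$ is an induced subgraph of all three frameworks. Since $H$ occurs in $D_2$, its underlying graph is a forest.

If $H$ is disconnected, its copy in $D_1$ lies in a single block. It contains at most two vertices of that block's triangle, so $H$ is an induced subgraph of $H_2$.

If $H$ is connected, it is a star, because the underlying graph of $D_1$ has no induced path on four vertices. In $D_3$, the attackers of any vertex are pairwise adjacent, and its targets are covered by two sets of pairwise adjacent vertices. So the centre of the star has at most one incoming arc and at most two outgoing arcs. Thus $H$ is an induced subgraph of $H_1$. QED

---
[1] Verheij (2002, section 4) states that justification and admissibility coincide for these theories. The restriction to atoms is needed: in {p, q, p ⇝ ×q}, the argument {p} has no attackers, but it does not attack the incompatible argument {q, p ⇝ ×q}.

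## 5 CONCLUSION

Passing from the interpretation of separate sentences to that of a whole theory does not require all ambiguities to be resolved. If a context leaves at most $f$ forks and at most $r$ disjoint regresses ambiguous, with $f$ and $r$ finite, it suffices to interpret $2^{f+\max(r-1,0)}$ sentences at a time. No smaller number suffices for all DEFLOG theories. For finite frameworks with at most $w$ disjoint channels, it suffices to test $2^w$ odd cycles at a time, and this is again optimal.

The examples that establish the dependence on $r$ use nested conditionals. Whether that dependence is also optimal for infinite frameworks in Dung's sense is not settled here.
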